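\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Skewness drives support points out of the support in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Support points are the equally weighted point sets closest to a target distribution in energy distance.
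Li recently designed targets whose support points violate a convex constraint obeyed by the data.
We ask whether standard distributions on convex sets behave in this way, and how many points are needed to prevent it.
We answer by identifying all global minimizers for three families in high dimension: they are geometric quantiles with explicit indices.
For the uniform law on the probability simplex with $n$ coordinates, $n$ large and $2\le m\le n$, the $m$ support points are feasible if and only if $n\le m^2+m+3$.
For $n\times n$ Wishart matrices and fixed $m\ge3$, they change from all indefinite to all positive definite at $n(n+1)/\{m(m+1)\}+O(1)$ degrees of freedom.
For skewed product densities on a cube, they all lie at a distance from the cube comparable to its diameter.
We also find the asymptotic cost of enforcing the simplex constraint.
\end{abstract}
\end{frontmatter}

\section{Introduction and setup}
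Support points \citep{MJ18} summarize a distribution by $m$ points that minimize the energy distance \citep{SR13}.
On the line they are quantiles, and so they respect any interval constraint.
\citet{Li26} showed that two support points can leave a convex support in the plane, and that positive-definite data can have an indefinite representative.
The proved examples are three-point laws and small perturbations of them, and their minimizers are not computed.
That paper points out that the uniform law on a triangle is not covered.

A user is more likely to meet the uniform law on a simplex, a product law on a cube, or a Wishart law on the positive-definite cone.
We ask for which dimensions and which $m$ the support points of these laws are feasible.
In high dimension we find the global minimizers exactly and read off the answer.
For the uniform law on the simplex with $n$ coordinates and $2\le m\le n$, containment holds precisely when
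\[
n\le m^2+m+3
\]
(Theorem~\ref{thm:simplex}).
When it fails and $m\ge3$, every support point has negative coordinates.
Theorems~\ref{thm:product} and~\ref{thm:wishart} treat product and Wishart laws.
The mechanism is the same in all three cases.
The leading part of the objective forces the points to form a regular simplex but leaves its orientation free.
Skewness then turns this simplex towards $m$ coordinate axes.

We know of no earlier determination of $m\ge3$ support points for a multivariate density.
\citet{CFFM26} obtain the order of the optimal value as $m\to\infty$ in fixed dimension, and \citet{PZ26} study high-dimensional quantization for the nearest-point loss.
\citet{MJ17} observed numerically that support points can have poor marginals; Theorem~\ref{thm:product} proves an extreme form of this.
Several of our ideas have precedents.
Regular simplices describe high-dimensional samples \citep{HMN05} and minimize some interaction energies \citep{LM21}.
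Moment expansions of kernel distances appear in \citet{YZ23} and \citet{La25}.
Recovering axes by maximizing a cumulant over rotations is the principle of independent component analysis \citep{Co94}.
Extreme geometric quantiles are known to leave the support \citep{GS17}.
The main new tools are two stable geometric inequalities, Lemmas~\ref{lem:shape} and~\ref{lem:orient}, which turn an expansion into an exact solution.

Let $P$ have a finite first moment on a Euclidean space, and let $Y\sim P$.
For $\bm x=(x_1,\ldots,x_m)$, the energy distance equals, up to an additive constant,
\[
J_P(\bm x)=\frac2m\sum_i\E\norm{x_i-Y}-\frac1{m^2}\sum_{i,j}\norm{x_i-x_j}.
\]
Write $\M_m(P)$ for the set of unconstrained global minimizers and $\Gamma_m(P,K)=\inf_{K^m}J_P-\inf J_P$.
By \citet[Lemma~2.3]{Li26}, $J_P$ is continuous and coercive, $\M_m(P)$ is nonempty and compact, and $\sup\abs{J_P-J_{P'}}\le2W_1(P,P')$, where $W_1$ is the Wasserstein distance.
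For $\norm u<1$, the geometric quantile $Q_P(u)$ is the minimizer of $\E\norm{x-Y}-\ip ux$ \citep{Ch96}.
Both notions commute with translations and positive scalings.

Throughout, $\V$ is $\R^n$, the hyperplane $H=\{x\in\R^n:\sum_ax_a=0\}$, or the space $\mathbb S^n$ of symmetric matrices with the Frobenius norm.
A \emph{symmetry} is a coordinate permutation in the first two cases and an orthogonal conjugation in the third.
We identify vectors with diagonal matrices and write $p_k(x)=\tr x^k$ and $\one_k=e_1+\cdots+e_k$.
For $2\le m\le n$, set
\[
v_i=e_i-\one_m/m\quad(i\le m),\qquad \sigma^2=1+1/m,\qquad \rho(x)=\sqrt{\sigma^2+\norm x^2}.
\]
Call $\bm w\in\V^m$ \emph{regular} if $\sum_iw_i=0$ and $\norm{w_i-w_j}^2=2$ for $i\ne j$.
Equivalently, its Gram matrix is the centering matrix $\Pi=(1_{\{i=j\}}-1/m)_{i,j}$.
Then $\rho(w_i)=\sqrt2$.
The tuple $\bm v$ is regular, and $\sum_ip_3(v_i)=(m-1)(m-2)/m$.
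For tuples, $\norm{\bm x}^2=\sum_i\norm{x_i}^2$.
For functions, $\norm f_*$ is the supremum of $\abs f+\norm{\nabla f}+\norm{\nabla^2f}_{\rm op}$ over $\{x\in\V:\norm x\le6\}$.
Positive constants $c,C$ are absolute unless stated otherwise, except that they may depend on $m$ when $\V=\mathbb S^n$.

\section{Containment and exact minimizers}
Linear equality constraints are never violated.
This will let us treat the simplex inside its own hyperplane.

\begin{proposition}[Affine containment]
\label{prop:affine}
If an affine subspace carries $P$, it contains every point of every global minimizer.
\end{proposition}
\begin{proof}
The case of a point mass is clear, so it suffices to treat a hyperplane $\R^k\times\{0\}$ with $k\ge1$.
Let $G,G'$ be standard Gaussian in $\R^k$ and let $\chi_k,\chi_{k+1}$ be chi variables, all independent.
Put $\xi=G/\chi_{k+1}$.
Weighting the law of $\chi_{k+1}$ by $1/\chi_{k+1}$ gives $1/\E\chi_k$ times the law of $\chi_k$.
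Hence, for $a\in\R^k$,
\[
\E\norm{a+\xi}=\frac{\E\norm{\chi_ka+G}}{\E\chi_k}
=\frac{\E\bigl\lVert\norm aG'+G\bigr\rVert}{\E\chi_k}=\sqrt{\norm a^2+1}.
\]
By scaling, $\E\norm{a+t\xi}=\norm{(a,t)}$.
If $(a_i,t_i)_{i\le m}$ is optimal, the random tuple $(a_i+t_i\xi,0)_{i\le m}$ has the same expected objective, so it is optimal almost surely.
Since $\xi$ is unbounded and $\M_m(P)$ is compact, every $t_i$ is zero.
\end{proof}

After normalization, the expected distance to a high-dimensional target will be close to $\rho$.
We therefore begin with the model objective
\[
D(\bm x)=2m\sum_i\rho(x_i)-\sum_{i,j}\norm{x_i-x_j}-\sqrt2\,m(m+1),
\]
which vanishes on regular tuples.
It grows only linearly, so distant points are counted separately.

\begin{lemma}[Shape]
\label{lem:shape}
Let $\bm x,\bm y\in\V^m$ and $B\subseteq\{1,\ldots,m\}$.
Suppose $\norm{x_i}\ge3$ for $i\in B$, $y_i=x_i$ for $i\notin B$, and $\norm{y_i}\le5$ for all $i$.
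Then
\[
\abs B+\min_{\bm w\ \mathrm{regular}}\norm{\bm y-\bm w}^2\le CD(\bm x).
\]
In particular, $D\ge0$, and if $D(\bm x)\le c$ then $\bm x$ is within $C\sqrt{D(\bm x)}$ of a regular tuple.
\end{lemma}
\begin{proof}
Put $\rho_i=\rho(x_i)$, $\delta_i=\rho_i-\sqrt2$, $d_{ij}=\norm{x_i-x_j}$, and
\[
L_{ij}=\sqrt2+\delta_i+\delta_j\ge2-\sqrt2,\qquad \Lambda_{ij}=\ip{x_i}{x_j}+\delta_i\delta_j.
\]
Expanding the squares gives
\begin{equation}
L_{ij}^2-d_{ij}^2=2(\Lambda_{ij}+1/m),\qquad
d_{ij}=L_{ij}-\frac{\Lambda_{ij}+1/m}{L_{ij}}-\frac{(d_{ij}-L_{ij})^2}{2L_{ij}}.
\label{eq:gram}
\end{equation}
Sum over all $i,j$ and use $d_{ii}=0$ and $\sum_iL_{ii}=m^{-1}\sum_{i,j}L_{ij}$.
This yields the identity
\begin{equation}
D=\sum_{i,j}\frac{\Lambda_{ij}}{L_{ij}}
+\frac1{2m}\sum_{i,j}\frac{(\delta_i+\delta_j)^2}{L_{ij}}
+\sum_{i\ne j}\frac{(d_{ij}-L_{ij})^2}{2L_{ij}}.
\label{eq:sos}
\end{equation}
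The matrix with entries $1/L_{ij}=\int_0^\infty e^{-tL_{ij}}dt$ is positive semidefinite, and
\[
\frac1{L_{ij}}=\frac{\sqrt2}{\rho_i\rho_j}+\frac{\delta_i\delta_j}{\rho_i\rho_jL_{ij}}.
\]
The first sum in \eqref{eq:sos} is therefore at least $\sqrt2\norm{\sum_ix_i/\rho_i}^2$, and all three sums are nonnegative.

If $i\in B$, then $\delta_i+\delta_j\ge1$ for every $j$, so the second sum gives $\abs B\le CD$.
On the complement $I$ of $B$, the numbers $\delta_i,L_{ij},d_{ij}$ are bounded.
The second sum gives $(\abs I/m)\sum_I\delta_i^2\le CD$, while $(\abs B/m)\sum_I\delta_i^2\le C\abs B$.
Thus $\sum_I\delta_i^2\le CD$.
We may now assume $y_i=0$ on $B$.
Since
\[
\Bigl\lVert\sum_iy_i\Bigr\rVert\le\sqrt2\Bigl\lVert\sum_ix_i/\rho_i\Bigr\rVert+\sqrt2\abs B+\sum_I\abs{\delta_i},
\]
centering moves $\bm y$ by at most $C\sqrt D$.

Let $\hat y_i=(x_i,\delta_i)$ on $I$ and $\hat y_i=0$ on $B$, and view tuples as matrices with $m$ rows.
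The Gram matrix of $\hat{\bm y}$ is within $C\sqrt D$ of $\Pi$ in Frobenius norm.
Indeed, by \eqref{eq:gram} the errors on $I\times I$ are $O(\abs{d_{ij}-L_{ij}})$ off the diagonal and $O(\abs{\delta_i})$ on it, and the other squared errors total at most $2\abs B$.
Hence the $m-1$ largest singular values of $\Pi\hat{\bm y}$ satisfy $\sum(s_k-1)^2\le\sum(s_k^2-1)^2\le CD$.
The vector of singular values is $1$-Lipschitz in Frobenius norm \citep{Mi60}, so $\sum(s_k-1)^2\le CD$ for $\Pi\bm y$ as well.
Replacing these $m-1$ singular values by one gives the required regular tuple.
\end{proof}

The orientation will be decided by $\sum_ip_3(w_i)$.
For three points, maximizing it reduces to an inequality for complex numbers.
Let $\omega=e^{2\pi\mathrm i/3}$.

\begin{lemma}[A cubic inequality]
\label{lem:cubic}
Let $n\ge3$ and $z\in\mathbb C^n$ satisfy $\sum\abs{z_a}^2=3$ and $\sum z_a^2=0$.
Then some rearrangement $z^*$ of $(1,\omega,\omega^2,0,\ldots,0)$ satisfies $3-\re\sum z_a^3\ge c\norm{z-z^*}^2$.
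\end{lemma}
\begin{proof}
To obtain a constant independent of $n$, maximize $\re\sum z_a^3$ under the same constraints in $\ell^2$.
The supremum is at least $3$.
Suppose $z$ attains it.
The constraints are invariant under a common phase, so $z$ also maximizes $\abs{\sum z_a^3}^2$.
If $z_a=z_b\ne0$ with $a\ne b$, replace this pair by $\sqrt2z_a(\cos t,\sin t)$.
This preserves the constraints and multiplies $z_a^3+z_b^3$ by any chosen factor in $[-\sqrt2,\sqrt2]$.
By strict convexity the factor $1$ is not optimal.
The nonzero entries of $z$ are therefore distinct.

The constraint gradients $z,\bar z,\mathrm i\bar z$ are orthogonal over $\R$.
Lagrange's rule gives $z_a^2=\alpha\bar z_a+\beta z_a$ with $\alpha$ real, and $3\alpha=\sum z_a^3\ge3$.
Eliminating $\bar z_a$ from this equation and its conjugate gives a quartic equation for $z_a$ with root zero.
Thus at most three entries are nonzero.
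Their sum $s$ satisfies $\alpha\bar s+\beta s=0$.
If $s\ne0$, then $\abs\beta=\alpha$ and $\sum\abs{z_a}^4=3\alpha^2+3\abs\beta^2\ge6$.
But $\sum z_a^2=0$ forces $\abs{z_a}^2\le3/2$, so $\sum\abs{z_a}^4\le9/2$.
Hence $s=0$.
Three numbers whose first two power sums vanish are the cube roots of one number, which here must be $1$.

Now take any maximizing sequence and order its nonzero entries by decreasing modulus, so that $\abs{z_a}^2\le3/a$.
A subsequence converges coordinatewise to some $z$.
The sums of cubes converge, and $\abs{\sum z_a^2}\le3-\norm z^2$.
If $\norm z^2<3$, we can insert four entries $\pm b_1,\pm b_2$, not all zero, that restore both constraints.
This gives a maximizer with two opposite nonzero entries, which is impossible.
So the subsequence converges in norm to a maximizer.
The supremum is thus $3$, and every near-maximizer is close to some $z^*$.

It remains to consider $z=z^*+h$ with $h$ small.
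On the support of $z^*$, write $h_a=t_0z_a^*+t_1\bar z_a^*+t_2$.
The constraints give $3\re t_0=-\norm h^2/2$ and $t_1=O(\norm h^2)$.
Therefore
\[
\re\sum z_a^3=3+9\re t_0+9\re(t_0^2+2t_1t_2)+O(\norm h^3)\le3-\tfrac32\norm h^2+C\norm h^3.\qedhere
\]
\end{proof}

To pass to $m$ points, we use the classical fact that the unbiased estimator of the third cumulant is an average over triples.

\begin{lemma}[Orientation]
\label{lem:orient}
Let $3\le m\le n$, let $\bm w$ be regular, and put $T(\bm w)=\sum_ip_3(v_i)-\sum_ip_3(w_i)$.
Then some symmetry $\pi$ satisfies $\norm{\pi\bm w-\bm v}^2\le CT(\bm w)$.
\end{lemma}
\begin{proof}
First let $m=3$ and $M=w_1+\omega w_2+\omega^2w_3$.
Then $\norm M^2=3$, $\tr M^2=0$, and $w_j$ is the Hermitian part of $\frac23\omega^{1-j}M$.
It follows that $T=\frac29(3-\re\tr M^3)$.
Take a Schur decomposition $M=O(\operatorname{diag}z+N)O^*$, with $O$ unitary and $N$ strictly upper triangular.
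Then $\sum z_a^2=0$, $\norm z^2=3t^2$ and $\norm N^2=3(1-t^2)$ for some $t\in[0,1]$.
Lemma~\ref{lem:cubic} and homogeneity give
\[
\tfrac92T\ge3(1-t^3)+ct\norm{z-tz^*}^2\ge c'\bigl(\norm N^2+\norm{z-z^*}^2\bigr).
\]
Taking Hermitian parts, we obtain mutually orthogonal Hermitian rank-one projections $E_1,E_2,E_3$ with
\begin{equation}
\norm{w_i-w_j-(E_i-E_j)}^2+\norm{(w_i-w_j)_+-E_i}^2\le CT\qquad(i\ne j).
\label{eq:triple}
\end{equation}
Here we used that the positive part of a Hermitian matrix is $1$-Lipschitz.

For general $m$, each triple $S$ of indices gives a regular triple after subtracting its mean $\bar w_S$.
Denote its deficit by $T_S\ge0$ and its projections by $E_i^S$.
The form $\tr(xyz)$ is symmetric on $\mathbb S^n$.
Expanding and using $\sum w_i=0$ gives
\[
\sum_S\sum_{i\in S}p_3(w_i-\bar w_S)=\frac{m^2}9\sum_ip_3(w_i),\qquad\text{so}\qquad \sum_ST_S=\frac{m^2}9T.
\]
By averaging, some pair, say $\{1,2\}$, has $\sum_{S\supseteq\{1,2\}}T_S\le T$.
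Put $b=w_2-(w_2-w_1)_+$.
By \eqref{eq:triple}, $\norm{w_i-b-E_i^S}^2\le CT_S$ whenever $S$ contains $1$, $2$ and $i$.
A rank-one projection nearest to $w_i-b$ is $u_iu_i^\top$, where $u_i$ is a real unit eigenvector for its largest eigenvalue.
Thus
\begin{equation}
\sum_i\norm{w_i-b-u_iu_i^\top}^2\le CT.
\label{eq:glue}
\end{equation}

We next make the $u_i$ orthonormal.
For vectors, choose each $u_i$ to be a coordinate vector.
Indices with error below $1/2$ have distinct $u_i$, because $\norm{w_i-w_j}=\sqrt2$.
Give the other indices distinct unused coordinates.
Since $\norm{w_i-b}\le2\sqrt2$, this changes only the constant in \eqref{eq:glue}.
For matrices, constants may depend on $m$, so every $T_S$ is at most $CT$.
By \eqref{eq:triple}, $\norm{E_i^S-E_i^{S'}}\le C\sqrt T$ when $S,S'$ share $i$ and another index.
Using an intermediate triple, every $E_i^S$ is within $C\sqrt T$ of $u_iu_i^\top$.
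Since $E_i^SE_j^S=0$, we get $\abs{\ip{u_i}{u_j}}\le C\sqrt T$ for $i\ne j$, and an orthonormal system lies within $C\sqrt T$ of $(u_i)$.
In both cases, centering in \eqref{eq:glue} removes $b$ and completes the proof.
\end{proof}

The two lemmas together identify the minimizers without any error term.

\begin{theorem}[Exact minimizers]
\label{thm:exact}
There is $\gamma>0$, absolute for $\R^n$ and $H$ and depending only on $m$ for $\mathbb S^n$, with the following property.
Let $3\le m\le n$, let $Z$ have a law $P$ on $\V$ invariant under symmetries, and put $g(x)=\E\norm{x-Z}$.
Suppose that, for $\norm x\le6$,
\begin{equation}
g(x)=\rho(x)+\phi_0(\norm x^2)+\phi_1(\norm x^2)\frac{p_1(x)}{\sqrt n}-\eps\frac{p_3(x)}{\rho(x)^5}+R(x).
\label{eq:form}
\end{equation}
Suppose also that $0<\eps\le\eta\le\theta$, $\sup_\V\abs{g-\rho}\le\theta$, $\norm{\phi_0}_{C^2[0,36]}\le\theta$, $\norm{\phi_1}_{C^2[0,36]}\le\eta$, and
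\begin{equation}
m\theta\le\gamma,\qquad m\eta^2\le\gamma\eps,\qquad\norm R_*\le\gamma\eps.
\label{eq:small}
\end{equation}
Then
\begin{equation}
\M_m(P)=\bigl\{(\pi q_1,\ldots,\pi q_m):\pi\text{ a symmetry}\bigr\},\qquad q_i=Q_P(v_i/\sqrt2).
\label{eq:solution}
\end{equation}
Moreover, $q_i=\lambda v_i+z$, where $z\in\operatorname{span}(\one_m,\one_n)$, $\abs{\lambda-1}\le C\theta$ and $\norm z\le C\eta$.
\end{theorem}
\begin{proof}
Since $\abs{\tr(xyz)}\le\norm x\norm y\norm z$, the first three derivatives of $p_3/\rho^5$ are bounded on the ball independently of $n$.
In particular, $\norm{g-\rho}_*\le C\theta$.
The convex function $g(x)-\ip{v_1}x/\sqrt2$ is thus uniformly convex on the ball and has gradient $O(\theta)$ at $v_1$.
It has a unique minimizer $q_1$, within $C\theta$ of $v_1$.
Every symmetry fixing $v_1$ fixes $q_1$, so $q_1=\lambda v_1+z$ with $z$ in the stated span.
Permuting coordinates gives $q_i=\lambda v_i+z$, and $z\perp v_i$.

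The first two terms of \eqref{eq:form} have gradient $a(\norm x^2)x$, with $a$ Lipschitz.
The remaining terms have $\norm\cdot_*$-norm $O(\eta)$.
Splitting $\nabla g(q_1)=v_1/\sqrt2$ along $v_1$ and its orthogonal complement gives
\begin{equation}
\lambda a(\norm{q_1}^2)=2^{-1/2}+O(\eta),\qquad \norm z\le C\eta.
\label{eq:balance}
\end{equation}
Define $f(x)=g(\lambda x+z)/\lambda-\rho(x)$.
Then $\nabla f(v_i)=0$, $\abs f\le C\theta$ on $\V$, and $\norm{\nabla^2f}_{\rm op}\le C\theta$ for $\norm x\le5$.
We claim that every regular $\bm w$ satisfies
\begin{align}
\norm{\nabla f(w_i)}&\le C\eta\norm{w_i-v_i},\label{eq:normal}\\
\sum_i\{f(w_i)-f(v_i)\}&\ge2^{-5/2}\eps T(\bm w)-C\gamma\eps\norm{\bm w-\bm v}^2.\label{eq:tangent}
\end{align}

To see this, note that $\norm{\lambda w_i+z}^2=\norm{q_1}^2+s_i$, where $s_i=2\lambda\ip{w_i-v_i}z=O(\eta\norm{w_i-v_i})$.
Hence
\[
\nabla f(w_i)-\nabla f(v_i)=\{\lambda a(\norm{q_1}^2)-2^{-1/2}\}(w_i-v_i)+O(\eta\norm{w_i-v_i}),
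\]
and \eqref{eq:balance} gives \eqref{eq:normal}.
Next, $p_1(\lambda w_i+z)/\sqrt n=p_1(z)/\sqrt n+t_i$ with $\abs{t_i}\le C\norm{w_i-v_i}$, and $\sum s_i=\sum t_i=0$.
Expand the first three terms of \eqref{eq:form} in $(s_i,t_i)$.
The linear parts cancel on summation.
What remains is $O(\sum s_i^2+\eta\sum\abs{s_it_i})=O(\eta^2\norm{\bm w-\bm v}^2)$.

The last two terms of \eqref{eq:form} contribute $-\eps p_3/\rho^5+\tilde R$ to $f$, where the gradient and Hessian of $\tilde R$ are $O(\gamma\eps)$ on the unit ball.
The function $\tilde R$ is invariant under the symmetries fixing $\one_m$.
So $\nabla\tilde R(v_i)=\alpha v_i+\beta$, with $\alpha$ and $\beta\perp v_i$ independent of $i$, and $\alpha=O(\gamma\eps)$.
Now $\sum_i\ip{\alpha v_i+\beta}{w_i-v_i}=-\frac\alpha2\norm{\bm w-\bm v}^2$, and Taylor's formula gives \eqref{eq:tangent}.

Write an arbitrary competitor as $\lambda\bm x'$.
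Let $B=\{i:\norm{x_i'}>4\}$, form $\bm y'$ by replacing these points by zero, and let $\bm w$ be a regular tuple nearest to $\bm y'$.
By Lemma~\ref{lem:orient}, after applying a symmetry we may assume $r^2:=\norm{\bm w-\bm v}^2\le CT(\bm w)$.
Put $x_i=x_i'-z/\lambda$ and $y_i=y_i'-z/\lambda$.
Regular tuples are centered, so $\bm w$ is also nearest to $\bm y$.
Lemma~\ref{lem:shape} gives $\abs B+\norm{\bm y-\bm w}^2\le CD$, where $D=D(\bm x)$.
Compare $f$ successively at $x_i$, $y_i$, $w_i$ and $v_i$, using \eqref{eq:normal} and \eqref{eq:tangent}.
For small $\gamma$,
\begin{align*}
\frac{m^2}\lambda\{J_P(\lambda\bm x')-J_P(\bm q)\}
&=D+2m\sum_i\{f(x_i)-f(v_i)\}\\
&\ge D-Cm\theta D-Cm\eta r\sqrt D+cm\eps r^2
\ \ge\ \tfrac12(D+cm\eps r^2).
\end{align*}
The last step uses \eqref{eq:small}.
Thus $\bm q$ is optimal, and equality forces $D=r=0$, that is, $\lambda\bm x'=\bm q$.
\end{proof}

\section{Thresholds for standard distributions}
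The form \eqref{eq:form} comes from a Taylor expansion.
For a centered $Z$, write
\[
s^2=\E\norm Z^2,\qquad U=\norm Z^2-s^2,\qquad A=s^2+\norm x^2,\qquad\Delta=U-2\ip xZ,
\]
so that $\norm{x-Z}^2=A+\Delta$.

\begin{lemma}[Expansion]
\label{lem:expand}
Let $1\le s^2\le3$ and $0<\tau\le1$.
Suppose that $U$ and all $\ip uZ$ with $\norm u=1$ have $L^q$ norm at most $C_q\tau$ for every $q<\infty$.
Suppose also that three coordinates of $Z$ have a joint density bounded by $C_0\tau^{-3}$.
Then, for each $k\ge1$,
\[
\E\norm{x-Z}=\sum_{j=0}^k\binom{1/2}jA^{1/2-j}\,\E\Delta^j+O(\tau^{k+1}),
\]
both uniformly on $\V$ and in $\norm\cdot_*$.
The implied constant depends only on $k$, $C_0$ and the $C_q$.
\end{lemma}
\begin{proof}
The error is $\E[\sqrt A\,\psi(t)]$, where $t=\Delta/A\ge-1$ and $\psi$ is the Taylor remainder of $\sqrt{1+t}$.
We have $\abs{\psi(t)}\le C\abs t^{k+1}$ and $\norm t_{L^q}=O(\tau A^{-1/2})$, which gives the uniform bound.
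The first two derivatives of $t$ in a fixed unit direction are $O(\tau)$ in every $L^q$.
On $\{t\ge-1/2\}$, the bounds $\abs{\psi^{(j)}(t)}\le C\abs t^{k+1-j}$ for $j\le2$ and H\"older's inequality give the derivative estimates.
The complementary event has probability $O(\tau^q)$ for every $q$.
The Hessian of $\norm{x-Z}$ has norm at most $\norm{x-Z}^{-1}$, and the density bound gives $\sup_x\E\norm{x-Z}^{-2}=O(\tau^{-3})$.
This justifies differentiation under the expectation.
By Cauchy--Schwarz, it also makes the contribution of that event $O(\tau^{k+1})$.
\end{proof}

Our main application is the simplex $K_n=\{y\in[0,\infty)^n:\sum_ay_a=1\}$.
Minimization is over all of $(\R^n)^m$.

\begin{theorem}[The uniform law on a simplex]
\label{thm:simplex}
There is an absolute $n_0$ such that the following holds when $P$ is uniform on $K_n$, $n\ge n_0$ and $2\le m\le n$.
If $n\le m^2+m+3$, every global minimizer lies in $K_n^m$; otherwise none does.
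For $m\ge3$, the minimizers are given by \eqref{eq:solution}, with
\[
Q_P(v_i/\sqrt2)=\frac{\one_n}n+\sqrt{\frac m{(m+1)(n+3)}}\;v_i+O(n^{-2})
\]
in Euclidean norm.
If also $n>m^2+m+3$, each of the $m$ points has exactly $m-1$ negative coordinates.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:affine}, we may work in $H$ with $Z=\zeta(Y-\one_n/n)$, where $\zeta=\sigma\sqrt{n+3}$.
Write $Y=X/S$, where the $X_a$ are independent standard exponentials and $S=\sum X_a$ is independent of $Y$.
For a unit vector $u\in H$, Rosenthal's inequality shows that $S\ip uY=\ip u{X-\one_n}$ is $O(1)$ in every $L^q$.
Likewise, $S^2U/\zeta^2=\sum X_a^2-2S^2/(n+1)$ is $O(\sqrt n)$.
The density of $(Y_1,Y_2,Y_3)$ is at most $n^3$.
So Lemma~\ref{lem:expand} applies with $\tau=n^{-1/2}$.

The same representation gives the moments.
With $(n)_j=n(n+1)\cdots(n+j-1)$ and $x\in H$,
\begin{gather*}
\E\ip xZ^2=\frac{\zeta^2\norm x^2}{(n)_2},\qquad
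\E\ip xZ^3=\frac{2\zeta^3p_3(x)}{(n)_3},\qquad
\E\ip xZ^4=\frac{\zeta^4\{3\norm x^4+6p_4(x)\}}{(n)_4},\\
\E U^2=\frac{4\zeta^4(n-1)}{(n+1)^2(n+2)_2},\qquad
\E U^3=\frac{16\zeta^6(n-1)(5n-7)}{(n+1)^3(n+2)_4}.
\end{gather*}
On $H$, invariant linear forms vanish and invariant quadratic forms are multiples of $\norm x^2$.
Hence $\E[U^j\ip xZ]=0$ and $\E[U\ip xZ^2]=\norm x^2\E U^2/(n-1)$.
It follows that $s^2=\sigma^2(1+1/n)+O(n^{-2})$ and $\E\Delta^2=\{4\sigma^2/n+O(n^{-2})\}\rho^2$.
The terms of order $1/n$ in $A^{1/2}-\E\Delta^2/(8A^{3/2})$ therefore cancel; this is the reason for the choice of $\zeta$.
Taking $k=2$ gives $\sup_H\abs{g-\rho}\le Cn^{-3/2}$, and taking $k=3$ gives
\begin{equation}
\norm{g-\rho+\eps p_3/\rho^5}_*\le Cn^{-2},\qquad\eps=\sigma^3n^{-3/2}.
\label{eq:simplex}
\end{equation}

Let $m\ge3$.
For large $n$ and all $m\le n$, Theorem~\ref{thm:exact} applies with $\phi_0=\phi_1=0$ and $\theta=\eta=Cn^{-3/2}$.
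This identifies the minimizers.
To find the signs of their coordinates, linearize $\nabla g(q_1)=\nabla\rho(v_1)$:
\[
\nabla^2\rho(v_1)(q_1-v_1)=\eps\nabla(p_3/\rho^5)(v_1)+O(n^{-2}).
\]
Here $\nabla^2\rho(v_1)=2^{-1/2}(I-v_1v_1^\top/2)$, and the gradient of $p_3$ in $H$ is
\[
\nabla p_3(v_1)=\frac{3(m-2)}mv_1+\frac{3(m-1)}m\Bigl(\frac{\one_m}m-\frac{\one_n}n\Bigr).
\]
Solving for $q_1=\lambda v_1+z$ gives
\[
\lambda=1+\frac{(m-2)(m+5)}{4m(m+1)}\eps+O(n^{-2}),\qquad
z=\frac{3(m-1)}{4m}\eps\Bigl(\frac{\one_m}m-\frac{\one_n}n\Bigr)+O(n^{-2}).
\]
The error in $z$ is constant on the first $m$ coordinates, so each of them has error $O(m^{-1/2}n^{-2})$.
Thus
\begin{equation}
\mu:=\lambda-mz_1=1-\frac\eps2+O\Bigl(\frac\eps m+\frac{\eps m}n+\frac{\sqrt m}{n^2}\Bigr).
\label{eq:mu}
\end{equation}

In the support point $\one_n/n+q_i/\zeta$, coordinate $i$ is positive, and coordinates beyond $m$ equal $1/n+O(n^{-2})$.
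The other $m-1$ coordinates equal $1/n-\mu/\sqrt{m(m+1)(n+3)}$.
They have the sign of
\begin{equation}
m(m+1)-\mu^2\Bigl(n-3+\frac9{n+3}\Bigr).
\label{eq:sign}
\end{equation}
By \eqref{eq:mu}, this is $m^2+m+3-n+O(n^{-1/2})$, which decides the sign unless $n=m^2+m+3$.
In that case, \eqref{eq:mu} gives $\mu^2=1-n^{-3/2}+O(n^{-7/4})$.
Then \eqref{eq:sign} equals $n^{-1/2}+O(n^{-3/4})$ and is positive.

Finally, let $m=2$, where the cubic term cancels between opposite points.
Write a minimizer for $Z$ as $(b+a,b-a)$; its objective is $g(b+a)+g(b-a)-\norm a$.
Comparison with a regular pair gives $D=O(\eps)$, so $\norm b\to0$ and $\norm a^2\to1/2$ by Lemma~\ref{lem:shape}.
As a function of $b$, the objective is uniformly convex near zero and has gradient $O(\eps)$ at zero.
Replacing $b$ by zero thus costs $O(n^{-3})$.
Lemma~\ref{lem:expand} with $k=4$ shows that $g(a)+g(-a)$ is a function of $\norm a$, minus $\frac{15}2\zeta^4A^{-7/2}p_4(a)/(n)_4$, up to $O(n^{-5/2})$.
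Compare with $(a',-a')$, where $\norm{a'}=\norm a$ and $a'$ is parallel to $e_1-\one_n/n$.
This gives $p_4(a)\ge\norm a^4-O(n^{-1/2})$, so $\max_ja_j^2\to1/2$.
One of $b\pm a$ therefore has a coordinate equal to $-2^{-1/2}+o(1)$.
Feasibility requires all coordinates to be at least $-\zeta/n=o(1)$, so it fails.
\end{proof}

For product laws, the violation is as large as the feasible set itself.
We standardize the marginal, and reflect it if necessary so that its skewness is positive.

\begin{theorem}[Skewed product laws]
\label{thm:product}
Let $P$ be the $n$-fold product of a law with bounded density, finite moments of all orders, mean $0$, variance $1$ and third moment $\kappa>0$.
There is $c>0$, depending on this law, such that \eqref{eq:solution} holds whenever $3\le m\le c\sqrt n$, with
\[
Q_P(v_i/\sqrt2)=\sqrt{\frac{mn}{m+1}}\;v_i+O(n^{-1/2}).
\]
The $m$ support points agree exactly in $n-m$ coordinates.
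If the marginal is supported on a bounded interval $I$, each point is at distance at least $\sqrt{n/3}-O(1)$ from $I^n$.
\end{theorem}
\begin{proof}
Constants here depend on the marginal.
For $Z=\sigma Y/\sqrt n$, Rosenthal's inequality verifies Lemma~\ref{lem:expand} with $\tau=n^{-1/2}$.
Independence gives
\[
\E\Delta^2=\frac{\sigma^4\operatorname{Var}(Y_1^2)+4\sigma^2\norm x^2}n-\frac{4\kappa\sigma^3}n\frac{p_1(x)}{\sqrt n},\qquad
\E\Delta^3=-\frac{8\kappa\sigma^3}{n^{3/2}}p_3(x)+O(n^{-2}),
\]
with the error measured in $\norm\cdot_*$.
Thus \eqref{eq:form} holds with $\eps=\kappa\sigma^3n^{-3/2}/2$, $\theta=\eta=C/n$ and $\norm R_*=O(n^{-2})$.
For small $c$, the range $3\le m\le c\sqrt n$ forces $n$ to be large and implies \eqref{eq:small}.
Apply Theorem~\ref{thm:exact}, and note that coordinate $i$ of $\sqrt{mn/(m+1)}\,v_i$ is at least $\sqrt{n/3}$.
\end{proof}

\citet[Example~2.5]{Li26} constructs positive-definite data for which one optimal pair contains an indefinite matrix.
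For Gaussian sample covariance matrices, every matrix in every minimizer can be indefinite.

\begin{theorem}[Wishart matrices]
\label{thm:wishart}
Fix $m\ge3$.
Let $P$ be the law on $\mathbb S^n$ of $Y=\sum_{j=1}^\nu G_jG_j^\top$, where the $G_j$ are independent standard Gaussian vectors and $n\le\nu\le n^2$.
For $n\ge n_0(m)$, \eqref{eq:solution} holds, with
\[
Q_P(v_i/\sqrt2)=\nu I+\sqrt{\frac{m\nu n(n+1)}{m+1}}\,\{v_i+O(n^{-2})\}.
\]
Put $\nu_*=n(n+1)/\{m(m+1)\}$.
All support points are indefinite if $\nu<\nu_*-C$, and all are positive definite if $\nu>\nu_*+C$.
\end{theorem}
\begin{proof}
Let $Z=\zeta(Y-\nu I)$ with $\zeta^2=\sigma^2/\{\nu n(n+1)\}$.
For $j\ge2$, the $j$th cumulant of $\ip xZ$ is $2^{j-1}(j-1)!\,\nu\zeta^jp_j(x)$.
An orthonormal basis $(F_a)$ of $\mathbb S^n$ satisfies $\sum_aF_axF_a=\{x+p_1(x)I\}/2$.
Polarizing the cumulants and summing over this basis gives $s^2=\sigma^2$ and
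\begin{gather*}
\E U^2=O(\nu^2\zeta^4n^2+\nu\zeta^4n^3)=O(n^{-2}),\qquad
\E[U\ip xZ]=4\nu\zeta^3(n+1)p_1(x),\\
\E[U\ip xZ^2]=\alpha\norm x^2+8\nu\zeta^4p_1(x)^2,\qquad\alpha=O(n^{-4}).
\end{gather*}
Gaussian polynomials of bounded degree have equivalent $L^q$ norms \citep[Theorem~5.10]{Ja97}.
The diagonal entries of $Z$ are independent with densities $O(n)$.
So Lemma~\ref{lem:expand} applies with $\tau=1/n$.
By invariance and H\"older's inequality, $\E[U^2\ip xZ]$ is an $O(n^{-3})$ multiple of $p_1(x)/\sqrt n$.
Taking $k=3$ gives \eqref{eq:form} with
\[
\eps=4\nu\zeta^3\asymp\nu^{-1/2}n^{-3},\quad\eta=C\nu^{-1/2}n^{-3/2},\quad\theta=Cn^{-2},\quad
\norm R_*=O(\nu^{-1}n^{-3}+n^{-4}).
\]
This proves \eqref{eq:small} for large $n$ when $\nu\le n^{3/2}$.

For $n^{3/2}<\nu\le n^2$, take $k=4$.
Since $\eps\ge cn^{-4}$, it suffices to show that $\E\Delta^4$ is radial up to $o(n^{-4})$; the radial part then joins $\phi_0$.
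Put $\xi_j=\zeta(G_jG_j^\top-I)$ and $Z_j=\xi_1+\cdots+\xi_j$.
Then
\[
\Delta=\sum_j\bigl(\norm{\xi_j}^2-\E\norm{\xi_j}^2\bigr)+2\sum_j\ip{Z_{j-1}-x}{\xi_j}.
\]
The first sum has variance $O(\nu\zeta^4n^3)=o(n^{-2})$.
The second is a martingale with conditional variance $8\zeta^2\sum_j\norm{Z_{j-1}-x}^2$.
For bounded $x$, the variable $\norm{Z_j-x}^2-\norm x^2-\sigma^2j/\nu=\E[\Delta\mid G_1,\ldots,G_j]$ is $O(1/n)$ in $L^2$.
The fourth moments of the increments sum to $O(\nu\zeta^4)=o(n^{-4})$.
By the martingale central limit theorem \citep[Corollary~3.1]{HH80}, $n\Delta$ is asymptotically normal with variance $8\sigma^2\norm x^2+4\sigma^4$ along every sequence on which $\norm x$ converges.
It is bounded in $L^5$, so
\[
n^4\E\Delta^4=3(8\sigma^2\norm x^2+4\sigma^4)^2+o(1)
\]
uniformly on balls of fixed radius.
The error is a polynomial of degree at most four in $x$.
Restricting it to lines shows that it is also $o(1)$ in $\norm\cdot_*$.

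Theorem~\ref{thm:exact} now gives the minimizers.
Each support point has a positive largest eigenvalue and smallest eigenvalue $\nu-\sqrt{\nu\nu_*}\{1+O(n^{-2})\}$.
The threshold follows because $\nu_*=O(n^2)$.
\end{proof}

\section{Empirical consequences and the cost of feasibility}
The conclusions carry over to large samples.
Fix $P$ and $m\ge3$ in one of the infeasible ranges above, and let $P_N$ be the empirical law of $N$ independent observations.
Almost surely, $W_1(P_N,P)\to0$.
Tuples whose empirical objective error tends to zero then form a minimizing sequence for $J_P$, so they approach $\M_m(P)$.
Eventually all $m$ of their points violate the original constraint.
For these targets, this strengthens \citet[Theorem~3.1]{Li26}, which puts at least one point outside the sample hull.

For a compactly supported target, the cost of imposing the sample hull converges to the population gap \citep[Proposition~3.2]{Li26}.
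We can evaluate that gap for the simplex.

\begin{proposition}[Cost of the simplex constraint]
\label{prop:cost}
For fixed $m\ge3$ and $P$ uniform on $K_n$,
\[
\lim_{n\to\infty}n^2\,\Gamma_m(P,K_n)=\frac{(m^2-1)(m-2)}{2\sqrt2\,m^3}.
\]
\end{proposition}
\begin{proof}
Use the normalization in the proof of Theorem~\ref{thm:simplex}, which multiplies the objective by $\zeta$.
By \eqref{eq:simplex}, for tuples in the ball of radius $6$ the normalized objective $J$ satisfies
\begin{equation}
m^2J(\bm x)-\sqrt2\,m(m+1)=D(\bm x)-2m\eps\sum_i\frac{p_3(x_i)}{\rho(x_i)^5}+O(n^{-2}).
\label{eq:value}
\end{equation}
At $\bm q=\bm v+O(\eps)$ we have $D=O(\eps^2)$, so \eqref{eq:value} equals $-2^{-3/2}(m-1)(m-2)\eps+O(n^{-2})$.

Take $m$ disjoint blocks of $k=\lfloor n/m\rfloor$ coordinates, normalize their indicator vectors to unit length, and center the resulting tuple.
It is regular.
It is also feasible, because its entries are at least $-1/(m\sqrt k)\ge-\zeta/n$.
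Its entries are $O(n^{-1/2})$, so \eqref{eq:value} is $O(n^{-2})$ there.
Consequently a constrained minimizer has $D=O(\eps)$, and by Lemma~\ref{lem:shape} it is within $O(n^{-3/4})$ of a regular tuple.
Its entries are at least $-\zeta/n$, and its points sum to $O(n^{-3/4})$.
So all its entries are $O(n^{-1/2})$, and \eqref{eq:value} is at least $-O(n^{-2})$.
Subtract the two minima, divide by $m^2\zeta$, and use $\eps/\zeta\sim\sigma^2n^{-2}$.
\end{proof}

Infeasible support points thus arise for common targets, and the constraint that removes them costs little on the simplex.
Our dimension bounds $n_0$ are not explicit.
The results do not decide the uniform triangle itself, the range $m>n$, or targets without skewness such as the uniform law on a cube.

\begin{thebibliography}{99}
\bibitem[Chaudhuri(1996)]{Ch96} Chaudhuri, P., 1996. On a geometric notion of quantiles for multivariate data. J. Amer. Statist. Assoc. 91, 862--872.
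\bibitem[Colasanto et~al.(2026)]{CFFM26} Colasanto, F., Focardi, M., Fornasier, M., Mattesini, F., 2026. Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.
\bibitem[Comon(1994)]{Co94} Comon, P., 1994. Independent component analysis, a new concept? Signal Process. 36, 287--314.
\bibitem[Girard and Stupfler(2017)]{GS17} Girard, S., Stupfler, G., 2017. Intriguing properties of extreme geometric quantiles. REVSTAT 15, 107--139.
\bibitem[Hall and Heyde(1980)]{HH80} Hall, P., Heyde, C.C., 1980. Martingale Limit Theory and Its Application. Academic Press.
\bibitem[Hall et~al.(2005)]{HMN05} Hall, P., Marron, J.S., Neeman, A., 2005. Geometric representation of high dimension, low sample size data. J. R. Stat. Soc. Ser. B 67, 427--444.
\bibitem[Janson(1997)]{Ja97} Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.
\bibitem[Langmore(2025)]{La25} Langmore, I., 2025. Moment expansions of the energy distance. arXiv:2505.20647.
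\bibitem[Li(2026)]{Li26} Li, Z., 2026. Unconstrained support points can leave a convex support. arXiv:2611.00514.
\bibitem[Lim and McCann(2021)]{LM21} Lim, T., McCann, R.J., 2021. Isodiametry, variance, and regular simplices from particle interactions. Arch. Ration. Mech. Anal. 241, 553--576.
\bibitem[Mak and Joseph(2017)]{MJ17} Mak, S., Joseph, V.R., 2017. Projected support points: a new method for high-dimensional data reduction. arXiv:1708.06897.
\bibitem[Mak and Joseph(2018)]{MJ18} Mak, S., Joseph, V.R., 2018. Support points. Ann. Statist. 46, 2562--2592.
\bibitem[Mirsky(1960)]{Mi60} Mirsky, L., 1960. Symmetric gauge functions and unitarily invariant norms. Quart. J. Math. 11, 50--59.
\bibitem[Pronzato and Zhigljavsky(2026)]{PZ26} Pronzato, L., Zhigljavsky, A., 2026. Optimal random quantisers for spherically symmetric distributions. arXiv:2610.11772.
\bibitem[Sz\'ekely and Rizzo(2013)]{SR13} Sz\'ekely, G.J., Rizzo, M.L., 2013. Energy statistics: a class of statistics based on distances. J. Statist. Plann. Inference 143, 1249--1272.
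\bibitem[Yan and Zhang(2023)]{YZ23} Yan, J., Zhang, X., 2023. Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. Biometrika 110, 411--430.
\end{thebibliography}
\end{document}
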